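# A Direct Proof of the Dual Minimax Principle in the Limit Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the dual minimax principle of D. Motreanu and V.V. Motreanu for the sum of a locally Lipschitz function and a proper, convex, lower semicontinuous function. If the infimum over a closed set $S$ is finite, the Palais–Smale condition holds around $S$ at that level, and no homeomorphism fixing a given compact set disjoint from $S$ raises the infimum, then it is attained at a critical point in $S$. Reflexivity and the original assumption on the convex term near $S$ are not needed. The two existence theorems of the same authors are derived from their sign conditions by an argument that exhibits the solutions.

**Mathematics Subject Classifications.** 49J40, 49J52, 58E05.

**Key words.** duality, limit case, minimax principle, variational–hemivariational inequalities.

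## 1. Introduction

This note concerns the location of critical points of a nonsmooth functional when a minimax level coincides with the infimum over a linking set.

Let $X$ be a real Banach space and let $f\colon X\to\mathbb R\cup\{+\infty\}$ have the following structure:

(H$_f$) $f=\Phi+\alpha$, with $\Phi\colon X\to\mathbb R$ locally Lipschitz and $\alpha\colon X\to\mathbb R\cup\{+\infty\}$ proper, convex and lower semicontinuous.

Fix a nonempty closed set $S\subset X$ and a compact topological submanifold $Q\subset X$ with nonempty boundary $\partial Q$. Denote by $\Gamma^*$ the set of homeomorphisms of $X$ that fix $\partial Q$ pointwise, and by $\Gamma$ the set of continuous maps $Q\to X$ that do so. Put

$$a=\inf_S f,\qquad b=\sup_{\gamma^*\in\Gamma^*}\inf_S f\circ\gamma^*,\qquad c=\inf_{\gamma\in\Gamma}\sup_Q f\circ\gamma .$$

Clearly $a\le b$. The sets $Q$ and $S$ link if

$$\partial Q\cap S=\emptyset\quad\text{and}\quad\gamma(Q)\cap S\ne\emptyset\ \text{ for all }\gamma\in\Gamma. \tag{1}$$

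In that case $b\le c$, as one sees by applying (1) to $(\gamma^*)^{-1}\circ\gamma$.

We write $D_\alpha=\{\alpha<+\infty\}$, $f_r=\{f\le r\}$ and $N_\delta(S)=\{x: d(x,S)\le\delta\}$. Clarke's directional derivative is

$$\Phi^0(x;w)=\limsup_{y\to x,\ t\to0^+}\frac{\Phi(y+tw)-\Phi(y)}{t}.$$

DEFINITION 1 (Motreanu and Panagiotopoulos [9]). A point $u\in D_\alpha$ is critical for $f$ if

$$\Phi^0(u;v-u)+\alpha(v)-\alpha(u)\ge0\quad\text{for all }v\in D_\alpha .$$

The critical points with $f(u)=r$ form the set $K_r(f)$.

DEFINITION 2 (Marano and Motreanu [7]). For $r\in\mathbb R$, condition (PS)$_{f,S,r}$ requires a convergent subsequence of every sequence $\{u_n\}\subset D_\alpha$ such that $d(u_n,S)\to0$, $f(u_n)\to r$ and, for some $\varepsilon_n\to0^+$,

$$\Phi^0(u_n;v-u_n)+\alpha(v)-\alpha(u_n)\ge-\varepsilon_n\|v-u_n\|\quad\text{for all }v\in D_\alpha .$$

The result to be reproved is the following.

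THEOREM 1 (Motreanu and Motreanu [8, Theorem 2]). *Let $X$ be reflexive. Assume* (H$_f$), (1) *and*

- (f$_1$) $\sup_Qf<+\infty$ *and* $\partial Q\subset f_a$;
- (f$_2'$) $a=b$;
- (f$_3$) (PS)$_{f,S,a}$;
- (f$_4$) *for some $\varepsilon_0>0$, $N_{\varepsilon_0}(S)\subset D_\alpha$ and $N_\delta(S)\cap\{|f-a|\le\delta\}$ is closed whenever $0<\delta<\varepsilon_0$.*

*Then $K_a(f)\cap S\ne\emptyset$.*

In [8] the work is done by a deformation lemma of Marano and Motreanu [7], applied to $-f$. Earlier results of this kind are due to Du [5] for $C^1$ functionals and to Barletta and Marano [1] for locally Lipschitz ones. Hypothesis (f$_4$) makes $f$ locally Lipschitz near $S$, so one could also adapt the method of Chang [3]. That route passes through generalized gradients, a separation theorem, a pseudo-gradient field, cut-off functions and a nonsmooth chain rule.

Our proof keeps only the partition of unity and the flow. Where Definition 1 fails, it supplies a point $v$, and we move towards $v$. A short piece of trajectory then consists exactly of convex combinations of its initial point and finitely many such points $v$. Convexity alone therefore controls $\alpha$, and its continuity never has to be established or assumed. One comparison of $f$ with an affine function of time finishes the proof.

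Two ingredients are borrowed. Deforming by convex combinations with points that violate the critical point inequality is Szulkin's idea [11, Section 2], refined by Byeon, Ikoma, Malchiodi and Mari [2, Section 3]. Flows of the form $u'=A(u)-u$ are used to preserve convex sets in the method of invariant sets of descending flow; see Liu and Sun [6] and Xu and Qin [12]. Combining the two gives the homeomorphisms that the definition of $b$ requires.

Section 2 proves a stronger form of Theorem 1. Section 3, which is independent of it, treats the two boundary value problems of [8].

## 2. The Dual Minimax Principle

We use three textbook facts. For the first see [4, Proposition 2.1.1]; for the other two see, e.g., [10, Appendix A].

- **(A)** $\Phi^0$ is finite and upper semicontinuous on $X\times X$, and sublinear in its second argument.
- **(B)** Every open cover of $X$ has a subordinate, locally finite partition of unity consisting of locally Lipschitz functions.
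- **(C)** A bounded, locally Lipschitz vector field on $X$ generates a flow $(\eta_t)_{t\in\mathbb R}$ of homeomorphisms of $X$, which fix the zeros of the field.

THEOREM 2. *Let $X$ be a real Banach space. Assume* (H$_f$), *$\partial Q\cap S=\emptyset$, $a=b\in\mathbb R$ and* (PS)$_{f,S,a}$. *Then $K_a(f)\cap S\ne\emptyset$.*

*Proof.* Suppose that $K_a(f)\cap S=\emptyset$. We shall show that $b>a$. For $x\in X$ and $v\in D_\alpha$ put

$$m(x,v)=\Phi(x)+\Phi^0(x;v-x)+\alpha(v).$$

By (A), $m(\cdot,v)$ is upper semicontinuous. For $x\in D_\alpha$ we have $m(x,x)=f(x)$, and $m(x,v)-f(x)$ is the expression in Definitions 1 and 2.

*Step 1: the points $v$.* There is $\delta$ with $0<\delta<\min\{1,d(\partial Q,S)\}$ such that every $x$ in the closed set $B=N_\delta(S)\cap f_{a+\delta}$ admits $v\in D_\alpha$ with

$$m(x,v)+\delta\|v-x\|<g(x):=\max\{f(x),\,a-\delta\}. \tag{2}$$

Otherwise there are $\delta_n\to0^+$ and $x_n\in N_{\delta_n}(S)\cap f_{a+\delta_n}$ such that

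$$m(x_n,v)+\delta_n\|v-x_n\|\ge\max\{f(x_n),\,a-\delta_n\}\quad\text{for all }v\in D_\alpha .$$

The choice $v=x_n$ shows that $f(x_n)\to a$. By (PS)$_{f,S,a}$, a subsequence converges to some $u\in S$. Semicontinuity gives $f(u)\le a\le m(u,v)$ for all $v\in D_\alpha$, while $f(u)\ge a$ because $u\in S$. Thus $u\in K_a(f)\cap S$, a contradiction.

*Step 2: the flow.* Given $x\in B$ and $v$ as in (2), choose $\mu>0$ with $\|v-x\|<1/\mu<(g(x)-m(x,v))/\delta$. Since $g$ is lower semicontinuous, the inequalities

$$\mu\|v-y\|<1,\qquad \mu\,(m(y,v)-g(y))<-\delta \tag{3}$$

hold for all $y$ in an open neighborhood $U_x\subset X\setminus\partial Q$ of $x$.

Apply (B) to the cover formed by the sets $U_x$ and $X\setminus B$, and discard the functions attached to $X\setminus B$. The remaining functions $\psi_i$ have sum at most $1$, and exactly $1$ on $B$. Each vanishes outside some $U_x$, whose data we call $v_i,\mu_i$. Set

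$$\kappa_i=\mu_i\psi_i,\qquad F(y)=\sum_i\kappa_i(y)(v_i-y).$$

The field $F$ is locally Lipschitz and vanishes on $\partial Q$. By (3), $\|F\|\le1$ and

$$\sum_i\kappa_i(y)\,(m(y,v_i)-g(y))<-\delta\quad\text{for all }y\in B. \tag{4}$$

By (C), the flow $\eta_t$ of $F$ lies in $\Gamma^*$. It now suffices to show that $f(\eta_{-\delta}(x))>a+\delta^2/2$ for every $x\in S$.

*Step 3: the comparison.* Suppose this fails for some $x\in S$. For $0\le t\le\delta$ put

$$y(t)=\eta_{t-\delta}(x),\qquad \ell(t)=a+\delta^2/2-\delta t .$$

Then $y(t)\in N_\delta(S)$ and $|\ell(t)-a|\le\delta$. The set $\{t: f(y(t))\le\ell(t)\}$ is closed and contains $0$. It does not contain $\delta$, since $f(x)\ge a>\ell(\delta)$. Let $\tau<\delta$ be its largest element and let $p=y(\tau)$. Then $p\in B$ and $f(p)\le g(p)\le\ell(\tau)$.

Only finitely many $\kappa_i$ are nonzero near $p$. With $C(t)=\int_\tau^t\sum_i\kappa_i(y(\sigma))\,d\sigma$, the equation $y'=F(y)$ reads

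$$\big(e^{C}(y-p)\big)'=e^{C}\sum_i\kappa_i(y)(v_i-p).$$

Integrating, we obtain for small $s>0$

$$y(\tau+s)=p+\sum_i\theta_i(s)(v_i-p),\qquad 0\le\theta_i(s)=s\kappa_i(p)+o(s), \tag{5}$$

where $\theta_i(s)=e^{-C(\tau+s)}\int_\tau^{\tau+s}e^{C(\sigma)}\kappa_i(y(\sigma))\,d\sigma$. For small $s$, (5) is a convex combination of $p$ and the $v_i$. The convexity of $\alpha$, the local Lipschitz property of $\Phi$ and the sublinearity in (A) therefore give

$$\begin{aligned}
\alpha(y(\tau+s))&\le\alpha(p)+s\sum_i\kappa_i(p)\,(\alpha(v_i)-\alpha(p))+o(s),\\
\Phi(y(\tau+s))&\le\Phi(p)+s\sum_i\kappa_i(p)\,\Phi^0(p;v_i-p)+o(s).
\end{aligned}$$

Add these inequalities, and use $f(p)\le\ell(\tau)$ together with $s\sum_i\kappa_i(p)\le1$:

$$\begin{aligned}
f(y(\tau+s))&\le f(p)+s\sum_i\kappa_i(p)\,(m(p,v_i)-f(p))+o(s)\\
&\le\ell(\tau)+s\sum_i\kappa_i(p)\,(m(p,v_i)-\ell(\tau))+o(s).
\end{aligned}$$

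Since $\ell(\tau)\ge g(p)$, the last sum is less than $-\delta$ by (4). Hence $f(y(\tau+s))<\ell(\tau+s)$ for small $s>0$, contrary to the choice of $\tau$. Thus $b\ge a+\delta^2/2$, which contradicts $a=b$. □

*Remark 1.* Theorem 2 contains Theorem 1. Indeed, $\emptyset\ne\partial Q\subset f_a$ gives $a>-\infty$, and $Q\cap S\ne\emptyset$ gives $a\le\sup_Qf<+\infty$. Since $a\le b\le c$ under (1), it also contains the principle of [7] for the case $a=c$, quoted as Theorem 1 in [8].

*Remark 2.* The proof uses nothing about $\partial Q$ except $d(\partial Q,S)>0$, so any compact set disjoint from $S$ may replace it. Because (f$_4$) is not assumed, $D_\alpha$ may have empty interior. For instance, $\alpha$ may be the indicator function of the positive cone of $H^1_0(\Omega)$.

## 3. The Boundary Value Problems

The two existence theorems of [8] were obtained there from the minimax principle. In both, $Q$ and $S$ cross at a single point, and one can check directly that this point is critical.

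LEMMA 1. *Assume* (H$_f$). *Let $W$ be a linear subspace of $X$ and let $u\in W$ satisfy $f(u)=0$, with $f\le0$ on a neighborhood of $u$ in $W$. Suppose that for each $v\in X$ there are points $q_t$, defined for small $t>0$, such that*

$$q_t\to u\ \text{ as }t\to0^+,\qquad q_t-tv\in W,\qquad f(q_t)\ge0 .$$

*Then $u\in K_0(f)$.*

*Proof.* Let $v\in D_\alpha$. The points $p_t=(q_t-tv)/(1-t)$ lie in $W$ and tend to $u$, so $f(p_t)\le0$ for small $t$. Since $q_t=p_t+t(v-p_t)$, convexity gives

$$0\le\frac{f(q_t)-f(p_t)}{t}\le\frac{\Phi(p_t+t(v-p_t))-\Phi(p_t)}{t}+\alpha(v)-\alpha(p_t).$$

As $\Phi$ is Lipschitz near $u$ and $\alpha$ is lower semicontinuous, the upper limit of the right side is at most $\Phi^0(u;v-u)+\alpha(v)-\alpha(u)$. □

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded domain with $C^1$ boundary, and let $X=H^1_0(\Omega)$ with norm $\|u\|=\|\nabla u\|_{L^2}$. Let $\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with eigenfunctions $\varphi_j$ orthonormal in $X$. Fix $k$ with $\lambda_k<\lambda_{k+1}$ and put $V=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.

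Take $\lambda\in[\lambda_k,\lambda_{k+1}]$, a locally Lipschitz $h\colon X\to\mathbb R$, and $\alpha$ as in (H$_f$). The first problem is:

(P$_1$) Find $u\in D_\alpha$ such that, for all $v\in D_\alpha$,

$$-\int_\Omega\nabla u\cdot\nabla(v-u)\,dx+\lambda\int_\Omega u(v-u)\,dx\le h^0(u;v-u)+\alpha(v)-\alpha(u).$$

Its solutions are the critical points of

$$f=\tfrac12E+h+\alpha,\qquad E(v)=\|v\|^2-\lambda\|v\|_{L^2}^2 .$$

Expansion in eigenfunctions gives, for $u_1\in V$, $t\in\mathbb R$ and $w\in V^\perp$,

$$E(u_1+t\varphi_{k+1})\le\Big(1-\frac{\lambda}{\lambda_k}\Big)\|u_1\|^2+\Big(1-\frac{\lambda}{\lambda_{k+1}}\Big)t^2,\qquad E(w)\ge\Big(1-\frac{\lambda}{\lambda_{k+1}}\Big)\|w\|^2. \tag{6}$$

We keep the labels of [8] for the hypotheses.

THEOREM 3. *Let $0<r<\rho$ and assume that*

- (j$_2$) $h(w)+\alpha(w)\ge-\frac12\big(1-\frac{\lambda}{\lambda_{k+1}}\big)r^2$ *for $w\in V^\perp$ with $\|w\|=r$;*
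- (j$_3$) $(h+\alpha)(u_1+t\varphi_{k+1})\le\frac12\big(\frac{\lambda}{\lambda_k}-1\big)\|u_1\|^2-\frac12\big(1-\frac{\lambda}{\lambda_{k+1}}\big)t^2$ *for $u_1\in V$ with $\|u_1\|\le\rho$ and $t\in[0,\rho]$.*

*Then $u=r\varphi_{k+1}$ solves* (P$_1$), *and $\frac\lambda2\|u\|_{L^2}^2-h(u)-\alpha(u)=r^2/2$.*

*Proof.* Let $W=V\oplus\mathbb R\varphi_{k+1}$. By (6), $f\ge0$ on the sphere in (j$_2$), and $f\le0$ on the set in (j$_3$), which is a neighborhood of $u$ in $W$. Hence $f(u)=0$, which is the stated identity. Given $v\in X$, let $w$ be its orthogonal projection onto $W^\perp$. Lemma 1 applies with

$$q_t=tw+\big(r^2-t^2\|w\|^2\big)^{1/2}\varphi_{k+1}.\qquad □$$

For the resonant problem, let $J\colon\Omega\times\mathbb R\to\mathbb R$ be measurable in $x$ and locally Lipschitz in $t$, with $J(\cdot,0)\in L^1(\Omega)$. Assume that its generalized gradient in $t$ satisfies $|z|\le c_1(1+|t|^{p-1})$ for all $z\in\partial J(x,t)$, where $2<p<2N/(N-2)$. By [4, Theorem 2.7.5], the functional $h(v)=\int_\Omega J(x,v)\,dx$ is locally Lipschitz and

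$$h^0(u;w)\le\int_\Omega J^0(x,u;w)\,dx. \tag{7}$$

Problem (P$_2$) is (P$_1$) with $\lambda=\lambda_k$ and with $\int_\Omega J^0(x,u;v-u)\,dx$ in place of $h^0(u;v-u)$.

THEOREM 4. *With this $h$, assume that for some $\rho>0$*

- (k$_2$) $h(v)+\alpha(v)\le0$ *for $v\in V$ with $\|v\|\le\rho$;*
- (k$_3$) $\frac12\big(1-\frac{\lambda_k}{\lambda_{k+1}}\big)\|w\|^2+h(w)+\alpha(w)\ge0$ *for $w\in V^\perp$.*

*Then $u=0$ solves* (P$_2$), *and $h(0)+\alpha(0)=0$.*

*Proof.* Take $\lambda=\lambda_k$. By (6), $f\le0$ near $0$ in $V$ and $f\ge0$ on $V^\perp$, so $f(0)=0$. Apply Lemma 1 with $W=V$ and $q_t=tw$, where $w$ is the orthogonal projection of $v$ onto $V^\perp$. Then use (7). □

*Remark 3.* Theorems 3 and 4 contain the theorems with the same numbers in [8]. Those assert the existence of a solution $u\in V^\perp$ with $f(u)=0$, and with $\|u\|=r$ in the first case. Their further hypotheses (j$_1$), (j$_4$), (k$_1$) and (k$_4$) are not needed. Neither Theorem 4 nor its counterpart in [8] asserts the existence of a nonzero solution.
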